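# A Minimax Approach to Classification from Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax probability machine is the hyperplane with the smallest worst-case misclassification probability when only the mean and covariance matrix of each of two classes are known. We study data points made of $m$ blocks, such as repeated measurements or groups of features, whose means and covariances are known conditionally on the class and on the earlier blocks. Independent blocks are a special case, and $m=1$ is the original problem. We give an explicit deterministic classifier whose worst-case error is at most 4 times that of any classifier, and a randomized one for which the factor is 2. These factors hold for every $m$, every dimension and all moments. For $m=1$ each classifier is exactly optimal in its kind, and the first is the minimax probability machine. For blocks with the same moments, the optimal error has exact order $\gamma^m/\sqrt m$ for an explicit $\gamma<1$, whereas every hyperplane has error $\Omega(1/m)$. We also characterize the exact optimum, and obtain a randomized classifier within a factor $1+\eta$ of it from polynomially many semidefinite programs.

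**Keywords:** classification, moment problems, robust hypothesis testing, convex optimization

## 1 Introduction

Suppose that a vector must be assigned to one of two classes, of which we know only the means $\bar{\mathbf x},\bar{\mathbf y}$ and the positive definite covariance matrices $\Sigma_x,\Sigma_y$. Lanckriet et al. (2002, Theorem 2) proved that if $\bar{\mathbf x}\ne\bar{\mathbf y}$, a unique hyperplane minimizes the worst-case misclassification probability. This is the minimax probability machine (MPM). Its worst-case error, however ties are broken, is

$$\frac1{1+\kappa_*^2},\qquad\text{where}\quad \kappa_*=\max_{\mathbf a\neq0}\frac{\mathbf a^T(\bar{\mathbf x}-\bar{\mathbf y})}{\sqrt{\mathbf a^T\Sigma_x\mathbf a}+\sqrt{\mathbf a^T\Sigma_y\mathbf a}}.\tag{1}$$

Often the vector consists of $m$ parts that are independent given the class, as with repeated measurements or the naive Bayes model. For $m$ repetitions, (1) decays only like $1/m$, and we will see that the true worst-case error of every hyperplane decays no faster. We extend the theorem to all $m$ and to all classifiers.

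The case of one observation is well understood. Chernoff (1970) and Isii and Taga (1978) found the minimax prior-weighted error over arbitrary rules. Huang et al. (2004) optimized weighted errors over hyperplanes, and Frigyik and Gupta (2012) bounded the largest Bayes error compatible with given moments.

For several observations, exact solutions rest on a least favorable pair of distributions (Huber and Strassen, 1973), and moment classes need not have one (Magesh et al., 2022). The available results are asymptotic or numerical (Pandit et al., 2004; Brandão et al., 2020; Gül, 2026), or are bounds of the form $c^m$ for tests that add one score per observation (Le Cam, 1986; Goldenshluger et al., 2015). They describe the best exponent by an optimization over pairs of distributions, but do not determine the error probability up to a bounded factor. In our problem any bound $c^m$ is too large by a factor of order at least $\sqrt m$.

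Our main result is that mean-covariance classes have a pair that is *least favorable up to a factor of 2, simultaneously for all $m$*. The pair has at most $n+1$ atoms in a block of dimension $n$, and comes from a generalized eigenvalue problem. If $\varepsilon_0$ is the minimax error for this fully specified pair, then the optimal worst-case errors of randomized and deterministic classifiers satisfy

$$\varepsilon_0\le\varepsilon_{\rm rand}\le2\varepsilon_0(1-\varepsilon_0),\qquad \varepsilon_0\le\varepsilon_{\rm det}\le4\varepsilon_0(1-\varepsilon_0).\tag{2}$$

Explicit classifiers achieve the upper bounds, and neither upper bound can be lowered for any value of $\varepsilon_0$.

Several of the tools are known. Simultaneous diagonalization turns two positive matrices into two distributions in Matsumoto (2013). Bach (2022, 2026) derives spectral bounds on divergences from two moment matrices, and the single-block quantities below are of that kind. Multilinear polynomials in orthogonal ensembles are used by Mossel et al. (2010). The idea here is to combine them: one multilinear interpolation preserves second moments under both classes at once, so it carries any test for the finite pair over to the whole moment problem.

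Section 2 contains the main theorem and compares it with (1). Section 3 treats the exact optimum, and Section 4 treats errors in the moments. Three auxiliary proofs are in the appendices.

## 2 Minimax Probabilistic Decision Surface

We set up the problem in Section 2.1 and prove the main theorem in Section 2.2. Sections 2.3 and 2.4 discuss computation and geometry. Section 2.5 makes the comparison with hyperplanes, and Section 2.6 covers other losses.

### 2.1 Problem Definition

A data point is $\mathbf z=(\mathbf z_1,\dots,\mathbf z_m)$ with $\mathbf z_j\in\mathbb R^{n_j}$. For each block we are given means $\bar{\mathbf x}_j,\bar{\mathbf y}_j$ and positive definite matrices $\Sigma_{x,j},\Sigma_{y,j}$.

Let $\mathcal P_x$ be the set of laws obtained by drawing $\mathbf z_1,\mathbf z_2,\dots$ in turn, each $\mathbf z_j$ from a distribution with mean $\bar{\mathbf x}_j$ and covariance $\Sigma_{x,j}$. That distribution may depend on the earlier blocks in any Borel manner. Define $\mathcal P_y$ likewise. These sets contain all laws with independent blocks and the given moments.

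A *classifier* is a Borel function $\phi$ with values in $[0,1]$, giving the probability of answering $x$. It is *deterministic* if its values are 0 and 1. Put

$$\mathrm{err}_x(\phi)=\sup_{P\in\mathcal P_x}\mathbf E_P(1-\phi),\qquad \mathrm{err}_y(\phi)=\sup_{Q\in\mathcal P_y}\mathbf E_Q\,\phi,\qquad \mathrm{err}=\max(\mathrm{err}_x,\mathrm{err}_y).$$

Let $\varepsilon_{\rm rand}$ be the infimum of $\mathrm{err}$ over all classifiers, and $\varepsilon_{\rm det}$ the infimum over deterministic ones.

For a polynomial of degree at most two in one block, the class expectations are fixed by the data, and we denote them by $\mathbf E_x,\mathbf E_y$. With $\tilde{\mathbf z}_j=(1,\mathbf z_j)$, the *moment matrices* $M_{x,j}=\mathbf E_x\tilde{\mathbf z}_j\tilde{\mathbf z}_j^T$ and $M_{y,j}=\mathbf E_y\tilde{\mathbf z}_j\tilde{\mathbf z}_j^T$ are positive definite. We write $\mathbf e=(1,0,\dots,0)^T$.

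Conversely, every $M\succ0$ with $\mathbf e^TM\mathbf e=1$ is the moment matrix of a finitely supported distribution. Indeed, $M$ specifies a mean $\boldsymbol\mu\in\mathbb R^n$ and a covariance $\Sigma\succ0$, and we may take the uniform law on the $2n$ points $\boldsymbol\mu\pm\sqrt n\,\mathbf c$, where $\mathbf c$ runs over the columns of $\Sigma^{1/2}$.

### 2.2 Main Result

Two lemmas prepare the theorem. The first concerns one block, whose index we omit.

**Lemma 1** *For some $k\le n+1$ there are affine functions $\ell_1,\dots,\ell_k$, points $\mathbf v_1,\dots,\mathbf v_k$ and strictly positive probability vectors $p,q\in\mathbb R^k$ with the following properties.*

*(i) $\sum_i\ell_i=1$, $\ \ell_i(\mathbf v_{i'})=\delta_{ii'}$, $\ \mathbf E_x\ell_i\ell_{i'}=p_i\delta_{ii'}$ and $\mathbf E_y\ell_i\ell_{i'}=q_i\delta_{ii'}$.*

*(ii) $P_0=\sum_ip_i\delta_{\mathbf v_i}$ has mean $\bar{\mathbf x}$ and covariance $\preceq\Sigma_x$, and $Q_0=\sum_iq_i\delta_{\mathbf v_i}$ has mean $\bar{\mathbf y}$ and covariance $\preceq\Sigma_y$.*

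*(iii) For each $\eta\in(0,1)$ there are laws $P\ge(1-\eta)P_0$ and $Q\ge(1-\eta)Q_0$ with moments exactly $(\bar{\mathbf x},\Sigma_x)$ and $(\bar{\mathbf y},\Sigma_y)$.*

**Proof of lemma:** The forms $\mathbf E_xfg$ and $\mathbf E_yfg$ are inner products on the $(n+1)$-dimensional space of affine functions. Choose a basis orthogonal for both, and expand the constant function 1 in it. Rescale the basis elements with nonzero coefficient so that these coefficients are 1, and call them $\ell_1,\dots,\ell_k$. Set

$$p_i=\mathbf E_x\ell_i^2=\mathbf E_x\ell_i,\qquad q_i=\mathbf E_y\ell_i^2=\mathbf E_y\ell_i.$$

Both vectors are positive and sum to 1.

The coefficient of $\ell_i$ is a linear functional on affine functions that sends 1 to 1. It is therefore evaluation at some point $\mathbf v_i$. This proves (i).

Every affine $f$ equals $\sum_if(\mathbf v_i)\ell_i+h$, where $h$ is orthogonal to each $\ell_i$, and hence to 1, in both inner products. Thus

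$$\mathbf E_xf=\sum_ip_if(\mathbf v_i),\qquad \mathbf E_xf^2\ge\sum_ip_if(\mathbf v_i)^2,\tag{3}$$

and similarly for $y$. This proves (ii).

Let $\Sigma_0$ be the covariance of $P_0$. For (iii), take $P=(1-\eta)P_0+\eta P_1$, where $P_1$ has mean $\bar{\mathbf x}$ and covariance $\Sigma_0+(\Sigma_x-\Sigma_0)/\eta$. Construct $Q$ in the same way. □

Since $p_i=\ell_i(\bar{\mathbf x})$ and $q_i=\ell_i(\bar{\mathbf y})$, part (ii) shows that $p=q$ exactly when $\bar{\mathbf x}=\bar{\mathbf y}$.

Apply the lemma to every block. For a multi-index $I=(i_1,\dots,i_m)$ put

$$p_I=\prod_jp_{j,i_j},\qquad q_I=\prod_jq_{j,i_j},\qquad \ell_I(\mathbf z)=\prod_j\ell_{j,i_j}(\mathbf z_j),\qquad \mathbf v_I=(\mathbf v_{1,i_1},\dots,\mathbf v_{m,i_m}).$$

The *finite problem* is to distinguish the known distributions $(p_I)$ and $(q_I)$. Its minimax error is

$$\varepsilon_0=\min_{0\le t_I\le1}\ \max\Big(\sum_Ip_I(1-t_I),\ \sum_Iq_It_I\Big).$$

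**Lemma 2** *Given real numbers $t_I$ and $\theta\in(0,1)$, let*

$$f=\sum_It_I\ell_I,\qquad u=\sum_Ip_I(1-t_I)^2,\qquad v=\sum_Iq_It_I^2.$$

*The deterministic classifier $\mathbf 1\{f\ge\theta\}$ has $\mathrm{err}_x\le u/(1-\theta)^2$ and $\mathrm{err}_y\le v/\theta^2$. The classifier $\min(1,f^2/\theta)$ has $\mathrm{err}_x\le u/(1-\theta)$ and $\mathrm{err}_y\le v/\theta$.*

**Proof of lemma:** For all real $c_I$ and all $P\in\mathcal P_x$, we claim that

$$\mathbf E_P\Big(\sum_Ic_I\ell_I\Big)^2=\sum_Ip_Ic_I^2.\tag{4}$$

Write the sum as $\sum_ig_i(\mathbf z_1,\dots,\mathbf z_{m-1})\,\ell_{m,i}(\mathbf z_m)$. By Lemma 1(i), its square has conditional expectation $\sum_ip_{m,i}g_i^2$ given the first $m-1$ blocks. Each $g_i$ is a sum of the same form in $m-1$ blocks, so (4) follows by induction. The same identity holds for $\mathcal P_y$ and $q$.

Since $\sum_I\ell_I=1$, we obtain $\mathbf E_P(1-f)^2=u$ and $\mathbf E_Qf^2=v$ for all $P\in\mathcal P_x$ and $Q\in\mathcal P_y$. Markov's inequality gives the first assertion.

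For the second, the Cauchy–Schwarz inequality gives $(1-f)^2/(1-\theta)+f^2/\theta\ge1$. Hence $\phi=\min(1,f^2/\theta)$ satisfies both $\phi\le f^2/\theta$ and $1-\phi\le(1-f)^2/(1-\theta)$. Taking expectations finishes the proof. □

For $\lambda\in[0,1]$ let $d_I=\lambda p_I+(1-\lambda)q_I$, and define

$$H(\lambda)=\sum_I\frac{p_Iq_I}{d_I},\qquad s_\lambda(\mathbf z)=\sum_I\frac{\lambda p_I}{d_I}\,\ell_I(\mathbf z).$$

**Theorem 3** *If $\bar{\mathbf x}_j=\bar{\mathbf y}_j$ for all $j$, no classifier has worst-case error below $1/2$. Otherwise the scalar convex problem*

$$\beta_{\rm det}:=\min_{0\le\lambda\le1}H(\lambda)\tag{5}$$

*has a unique solution $\lambda_*\in(0,1)$. With $\beta_{\rm rand}:=\frac12H(\frac12)$, the following hold.*

*(a) The deterministic classifier $\mathbf 1\{s_{\lambda_*}\ge\lambda_*\}$ has $\mathrm{err}\le\beta_{\rm det}$.*

*(b) The classifier $\min(1,s_{1/2}^2/\theta)$, with $\theta=\beta_{\rm rand}^{-1}\sum_Iq_Ip_I^2/(p_I+q_I)^2$, has $\mathrm{err}\le\beta_{\rm rand}$.*

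*(c) Every classifier has $\mathrm{err}\ge\varepsilon_0$, even if the suprema are restricted to independent blocks. Moreover,*

$$\tfrac12\beta_{\rm det}\le\beta_{\rm rand}\le2\varepsilon_0(1-\varepsilon_0).\tag{6}$$

*Hence (2) holds, and the classifiers in (a) and (b) are optimal among all classifiers up to factors 4 and 2.*

*(d) If $m=1$, then $\varepsilon_{\rm det}=\beta_{\rm det}=1/(1+\kappa_*^2)$, the classifier in (a) is the MPM, and $\varepsilon_{\rm rand}=\beta_{\rm rand}$. If also $\Sigma_x=\Sigma_y$, both inequalities in (6) are equalities, and $\varepsilon_0$ can be any number in $(0,1/2)$.*

A new point is thus classified by evaluating one polynomial, affine in each block, and comparing it with $\lambda_*$. Part (d) shows that the theorem contains (1) and that the upper bounds in (2) are sharp. Its optimality statements are close to those of Isii and Taga (1978); the new content of the theorem is the case $m\ge2$.

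**Proof of theorem:** *The lower bound.* Given $\phi$, put $t_I=\phi(\mathbf v_I)$. Draw the blocks independently from the laws in Lemma 1(iii). The two errors are then at least $(1-\eta)^m\sum_Ip_I(1-t_I)$ and $(1-\eta)^m\sum_Iq_It_I$. Letting $\eta\to0$ gives $\mathrm{err}(\phi)\ge\varepsilon_0$. If all means agree, then $p=q$ and $\varepsilon_0=1/2$. From now on $p\ne q$.

*Parts (a) and (b).* The function $H$ is strictly convex and $H(0)=H(1)=1$, so its minimizer is unique and interior. Put

$$A=\sum_I\frac{p_Iq_I^2}{d_I^2},\qquad B=\sum_I\frac{q_Ip_I^2}{d_I^2}.$$

Then $H=(1-\lambda)A+\lambda B$ and $H'=A-B$. For $t_I=\lambda p_I/d_I$, the quantities in Lemma 2 are $f=s_\lambda$, $u=(1-\lambda)^2A$ and $v=\lambda^2B$.

At $\lambda_*$ we have $A=B=\beta_{\rm det}$, and Lemma 2 with $\theta=\lambda_*$ gives (a). At $\lambda=1/2$ we have $u+v=\beta_{\rm rand}$, and Lemma 2 with $\theta=v/(u+v)$ gives (b).

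*Inequality (6).* The first inequality is $H(\lambda_*)\le H(1/2)$. For the second we use the argument of Cover and Hart (1967). Let

$$r_I=\frac{\min(p_I,q_I)}{p_I+q_I},\qquad \bar r=\sum_I\frac{p_I+q_I}2\,r_I.$$

The number $\bar r$ is the least possible average of the two errors in the finite problem, so $\bar r\le\varepsilon_0\le1/2$. By Jensen's inequality,

$$\beta_{\rm rand}=2\sum_I\frac{p_I+q_I}2\,r_I(1-r_I)\le2\bar r(1-\bar r)\le2\varepsilon_0(1-\varepsilon_0).$$

*Part (d).* Let $m=1$. The weights $w_i=p_iq_i/(d_iH)$ sum to 1. Put $\mathbf z^\lambda=\sum_iw_i\mathbf v_i$. For affine $f$, the Cauchy–Schwarz inequality and (3) give

$$f(\mathbf z^\lambda)^2\le\sum_i\frac{w_i^2}{p_i}\cdot\sum_ip_if(\mathbf v_i)^2\le\frac A{H^2}\,\mathbf E_xf^2.$$

For $0\le\mu<H^2/A$, the matrix $M_x-\mu\tilde{\mathbf z}^\lambda(\tilde{\mathbf z}^\lambda)^T$ is therefore positive definite, and so is $1-\mu$ times a moment matrix. Thus some law in $\mathcal P_x$ puts mass at least $\mu$ on $\mathbf z^\lambda$. The same holds for $\mathcal P_y$ with $B$ in place of $A$. Every classifier consequently satisfies

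$$A\,\mathrm{err}_x(\phi)\ge H^2\big(1-\phi(\mathbf z^\lambda)\big),\qquad B\,\mathrm{err}_y(\phi)\ge H^2\phi(\mathbf z^\lambda).\tag{7}$$

For deterministic $\phi$, take $\lambda=\lambda_*$ to get $\mathrm{err}(\phi)\ge\beta_{\rm det}$. For arbitrary $\phi$, take $\lambda=1/2$, where $A+B=2H$, and add the two inequalities to get $\mathrm{err}(\phi)\ge\beta_{\rm rand}$.

The function $s_{\lambda_*}$ is affine, and it is nonconstant because $p\ne q$. So the classifier in (a) is a hyperplane that is optimal among all deterministic classifiers. By the theorem quoted in (1), it is the MPM and $\beta_{\rm det}=1/(1+\kappa_*^2)$.

Finally let $\Sigma_x=\Sigma_y=\Sigma$, so that $4\kappa_*^2=(\bar{\mathbf x}-\bar{\mathbf y})^T\Sigma^{-1}(\bar{\mathbf x}-\bar{\mathbf y})$. The function

$$w(\mathbf z)=\frac1{2\kappa_*}(\bar{\mathbf x}-\bar{\mathbf y})^T\Sigma^{-1}\Big(\mathbf z-\frac{\bar{\mathbf x}+\bar{\mathbf y}}2\Big)$$

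has variance 1 and means $\pm\kappa_*$ in the two classes. The functions $\ell_\pm=\frac12\big(1\pm w/\sqrt{1+\kappa_*^2}\big)$ are orthogonal in both inner products. Complete them to a common orthogonal basis by functions $\mathbf a^T(\mathbf z-\bar{\mathbf x})$, with the vectors $\mathbf a$ perpendicular to $\bar{\mathbf x}-\bar{\mathbf y}$ and mutually $\Sigma$-orthogonal. This gives

$$p=(1-\epsilon,\epsilon),\qquad q=(\epsilon,1-\epsilon),\qquad \epsilon=\frac12\Big(1-\frac{\kappa_*}{\sqrt{1+\kappa_*^2}}\Big).\tag{8}$$

The generalized eigenvalues $p_\pm/q_\pm$ are simple, since all others equal 1, so every choice of basis gives this pair. By symmetry $\varepsilon_0=\epsilon$ and $\lambda_*=1/2$. Hence $\beta_{\rm det}=2\beta_{\rm rand}=4\epsilon(1-\epsilon)$, and $\epsilon$ ranges over $(0,1/2)$ as $\kappa_*$ varies. □

### 2.3 Solving the Optimization Problem

Lemma 1 requires the generalized eigenvectors of $(M_{x,j},M_{y,j})$, at cost $O(n_j^3)$ per block. The sums defining $H$ and $s_\lambda$ have exponentially many terms, but they reduce to one-dimensional integrals. With $\zeta=\frac12+\sqrt{-1}\,\omega$, the Fourier transform of $1/\cosh$ gives

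$$\frac{e^y}{1+e^y}=\frac{e^{y/2}}{2\cosh(y/2)}=\int_{-\infty}^\infty\frac{e^{\zeta y}\,d\omega}{2\cosh\pi\omega}.\tag{9}$$

Taking $e^y=\lambda p_I/((1-\lambda)q_I)$ and summing over $I$, we find

$$s_\lambda(\mathbf z)=\int_{-\infty}^\infty\Big(\frac\lambda{1-\lambda}\Big)^\zeta\prod_{j=1}^m\Big[\sum_i\Big(\frac{p_{j,i}}{q_{j,i}}\Big)^\zeta\ell_{j,i}(\mathbf z_j)\Big]\frac{d\omega}{2\cosh\pi\omega}.$$

Also $H(\lambda)=s_\lambda(\bar{\mathbf y}_1,\dots,\bar{\mathbf y}_m)/\lambda$, so (5) is a line search on the same integral.

Quadrature preserves the guarantee, although $\mathbf z$ is unbounded. All relevant $y$ satisfy

$$|y|\le L:=\Big|\log\frac\lambda{1-\lambda}\Big|+\sum_j\max_i\Big|\log\frac{p_{j,i}}{q_{j,i}}\Big|.$$

Let $T\ge1$. By Poisson summation, the trapezoidal rule for (9) with step $2\pi/T$ returns $\sum_{k\in\mathbb Z}e^{y/2}/(2\cosh\frac{y+kT}2)$, so its error is $O(e^{L-T/2})$. Discarding the nodes with $|\omega|>T$ adds $O(e^{L/2-\pi T})$. Thus $O((1+L+\log\frac1\eta)^2)$ nodes reproduce every coefficient $t_I$ within $\eta$. Lemma 2 applies to the perturbed coefficients, with $\sqrt u$ and $\sqrt v$ larger by at most $\eta$.

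### 2.4 Geometric Interpretation

When $k=n+1$, the points $\mathbf v_i$ are the vertices of a simplex that supports both classes with exactly the prescribed moments. The $\ell_i$ are its barycentric coordinates, and $p,q$ are the coordinates of the two means. With $m$ blocks, the finite problem lives on the vertices of a product of simplices. At these vertices, $s_\lambda$ is the posterior probability of class $x$ under the prior $\lambda$. The classifier in (a) interpolates this posterior affinely in each block, and answers $x$ when the result is at least the prior.

### 2.5 Link with the Minimax Probability Machine

Let $\kappa_j$ be the value in (1) for block $j$ alone. Let $\kappa_*$ be the value for the whole vector, whose class covariances are block diagonal. We assume that some block has distinct means.

**Corollary 4** *The guarantees of Theorem 3 satisfy*

$$\frac12\prod_j\frac1{1+\kappa_j^2}\le\varepsilon_{\rm rand}\le\beta_{\rm det}\le\min\Big(\frac1{1+\kappa_*^2},\ \prod_j\frac1{\sqrt{1+\kappa_j^2}}\Big).\tag{10}$$

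*Even with independent blocks, every hyperplane has*

$$\mathrm{err}\ge\frac1{1+(1+\kappa_*)^2}.\tag{11}$$

*If all blocks have the same moment matrices $M_x,M_y$, then $\kappa_*=\sqrt m\,\kappa_1$ and, with constants depending only on these matrices,*

$$\varepsilon_{\rm rand},\ \varepsilon_{\rm det}=\Theta\Big(\frac{\gamma^m}{\sqrt m}\Big),\qquad \gamma=\min_{0\le s\le1}\mathbf e^TM_y(M_y^{-1}M_x)^s\,\mathbf e<1.\tag{12}$$

**Proof of corollary:** By the argument for (7) at $\lambda_*$, both classes can put any mass below $1/(1+\kappa_j^2)$ on a common point of block $j$. If the block has equal means, the same argument works with any $\lambda$. Taking independent blocks gives the first inequality in (10). The second is Theorem 3(a).

Minimizing term by term shows that, for $0<\lambda<1$,

$$H(\lambda)=\min_t\sum_I\Big[\frac{p_I(1-t_I)^2}{1-\lambda}+\frac{q_It_I^2}\lambda\Big].$$

Apply Theorem 3 to the whole vector, viewed as one block. Its proof yields $\lambda$ and an affine $f$ with

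$$\frac{\mathbf E_x(1-f)^2}{1-\lambda}+\frac{\mathbf E_yf^2}\lambda=\frac1{1+\kappa_*^2}.$$

The products of the laws in Lemma 1(ii) have the prescribed means and no larger covariances. So $t_I=f(\mathbf v_I)$ shows that $H(\lambda)\le1/(1+\kappa_*^2)$.

Next, $\beta_{\rm det}\le H(1/2)\le\sum_I\sqrt{p_Iq_I}=\prod_j\sum_i\sqrt{p_{j,i}q_{j,i}}$. Within one block, the Cauchy–Schwarz inequality gives $(\sum_i\sqrt{p_iq_i})^2\le\sum_ip_iq_i/d_i$ for every $\lambda$. The minimum of the right side is $1/(1+\kappa_j^2)$ by Theorem 3(d). This proves (10).

The remaining statements are proved in Appendices A and B. □

For example, take 100 repeated measurements with $\kappa_1=1$. The MPM guarantees error $1/101$, and no hyperplane achieves less than $1/122$. A majority vote of single-block MPMs fails, since each vote can be wrong with probability arbitrarily close to $1/2$. The classifier of Theorem 3(a) has error at most $2^{-50}$.

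### 2.6 Additional Remarks

The factor 2 persists with unequal costs, a reject option, or any other loss.

**Corollary 5** *Consider finitely many actions, each with a nonnegative loss under each class. If a randomized rule for the finite problem has expected losses $(u,v)$, then some randomized rule has worst-case expected losses at most $(2u,2v)$ over $\mathcal P_x,\mathcal P_y$. Conversely, the worst-case losses of any rule are at least those of some rule for the finite problem.*

**Proof of corollary:** The converse follows by restricting the rule to the points $\mathbf v_I$, as in Theorem 3.

The minimal points of the convex hull of the loss pairs form a polygonal chain. Write its edges as $(-a_r,b_r)$, $1\le r\le R$, with $a_r,b_r>0$ and $b_r/a_r$ increasing. For suitable $a_0,b_0\ge0$, each point of the chain has the form

$$c(t)=\Big(a_0+\sum_{r=1}^Ra_r(1-t^r),\ b_0+\sum_{r=1}^Rb_rt^r\Big),\qquad t\in[0,1]^R.$$

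Because the ratios increase, every $c(t)$ lies on or above the point of the chain with the same first coordinate.

We may assume that the given rule has loss pair $c(t_I)$ at outcome $I$. For each $r$, apply the second part of Lemma 2 to $(t_I^r)_I$ with $\theta=1/2$. Since $0\le t_I^r\le1$, the resulting classifier $\phi^r$ has errors at most $2\sum_Ip_I(1-t_I^r)$ and $2\sum_Iq_It_I^r$. At $\mathbf z$, play the mixture of actions on the chain directly below $c(\phi^1(\mathbf z),\dots,\phi^R(\mathbf z))$. Its expected losses are at most $(2u,2v)$. □

## 3 The Exact Minimax Classifier

We now remove the constant factor, at the price of more computation. The method combines moment duality (Isii, 1962) with robust dynamic programming (Nilim and El Ghaoui, 2005). The discretization is in the spirit of Papadimitriou and Yannakakis (2000).

### 3.1 The Achievable Errors

Fix one kind of classifier, deterministic or randomized. Let $\mathcal R_j$ be the closure of the set of $(u,v)$ for which some classifier of that kind, using only blocks $j,\dots,m$, has $\mathrm{err}_x\le u$ and $\mathrm{err}_y\le v$. Thus $\mathcal R_{m+1}$ is $\{u,v\ge0:\max(u,v)\ge1\}$ in the deterministic case and $\{u,v\ge0:u+v\ge1\}$ in the randomized case. The optimal error is $\min\{t:(t,t)\in\mathcal R_1\}$.

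**Theorem 6** *In both cases, with $f,g$ ranging over polynomials of degree at most two on $\mathbb R^{n_j}$,*

$$\mathcal R_j=\mathrm{cl}\big\{(\mathbf E_xf,\mathbf E_yg):\ (f(\mathbf z_j),g(\mathbf z_j))\in\mathcal R_{j+1}\text{ for all }\mathbf z_j\big\}.\tag{13}$$

**Proof of theorem:** Let $f,g$ be feasible and $\eta>0$. For each rational pair that bounds the errors of some classifier on blocks $j+1,\dots,m$, choose one such classifier, and list these in a sequence. After seeing $\mathbf z_j$, use the first one whose errors are at most $(f(\mathbf z_j)+\eta,\,g(\mathbf z_j)+\eta)$. This defines a Borel classifier. Conditioning on $\mathbf z_j$ bounds its errors by $(\mathbf E_xf+\eta,\,\mathbf E_yg+\eta)$, which gives one inclusion.

Conversely, let $\phi$ have errors at most $(u,v)$. Let $r_x(\mathbf z_j)$ and $r_y(\mathbf z_j)$ be the worst-case errors of $\phi(\mathbf z_j,\cdot)$, so that $(r_x,r_y)$ takes values in $\mathcal R_{j+1}$. A finitely supported law $P$ with moment matrix $M_{x,j}$ can be continued from each atom by a nearly worst law for the later blocks. Hence $\mathbf E_Pr_x\le u$ for every such $P$. By Appendix C, there is a polynomial $f$ of degree at most two with

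$$f\ge r_x\ \text{ everywhere},\qquad \mathbf E_xf=u.\tag{14}$$

Likewise there is $g\ge r_y$ with $\mathbf E_yg=v$. Since $\mathcal R_{j+1}$ is closed under increasing either coordinate, $(f,g)$ is feasible. □

### 3.2 Computing the Classifier

**Theorem 7** *For $\eta\in(0,1]$, a randomized classifier with $\mathrm{err}\le(1+\eta)\varepsilon_{\rm rand}$ is obtained from the solutions of $mN$ semidefinite programs, where*

$$N=O\Big(\frac m\eta\Big[\log\frac{2m}\eta+\sum_j\log(1+\kappa_j^2)\Big]\Big).$$

*Each program has two matrix variables and at most $N+3$ matrix inequalities, all of order $n_j+1$ for one block $j$.*

**Proof of theorem:** *Construction.* Put

$$\delta=\frac\eta{3m},\qquad \tau=\frac\eta{6m}\prod_j\frac1{1+\kappa_j^2},\qquad \Gamma=\big\{e^{k\delta}:k\in\mathbb Z,\ |k|\le\lceil\delta^{-1}\log(1/\tau)\rceil\big\},$$

and let $N=|\Gamma|$. We build finite sets $\mathcal A_j\subset\mathbb R_+^2$, starting from $\mathcal A_{m+1}=\{(1,0),(0,1)\}$. Write $\mathcal S_j=\mathrm{conv}\,\mathcal A_j+\mathbb R_+^2$.

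Describe $\mathcal S_{j+1}$ by at most $N+3$ inequalities $a_lu+b_lv\ge c_l$, which include $u\ge0$ and $v\ge0$. For each $r\in\Gamma$ solve, over symmetric $F,G$,

$$\min\ r\,\mathbf{Tr}(FM_{x,j})+\mathbf{Tr}(GM_{y,j})\quad\text{s.t.}\quad a_lF+b_lG\succeq c_l\,\mathbf e\mathbf e^T\ \text{ for all }l.\tag{15}$$

The constraints say precisely that $f=\tilde{\mathbf z}_j^TF\tilde{\mathbf z}_j$ and $g=\tilde{\mathbf z}_j^TG\tilde{\mathbf z}_j$ satisfy $(f,g)\in\mathcal S_{j+1}$ everywhere. The program is feasible, and its minimum is attained because $F,G\succeq0$ and the moment matrices are positive definite. Let $\mathcal A_j$ consist of $(1,0)$, $(0,1)$ and the $N$ optimal pairs $(\mathbf E_xf,\mathbf E_yg)$.

Each point of $\mathcal A_j$ comes with a classifier. For $(1,0)$ and $(0,1)$ it is constant. For an optimal pair, observe $\mathbf z_j$ and find a convex combination of two points of $\mathcal A_{j+1}$ that is coordinatewise at most $(f(\mathbf z_j),g(\mathbf z_j))$. Draw one of the two points with these weights and continue with its classifier. By induction, each point of $\mathcal A_j$ bounds the errors of its classifier. By mixing, every point of $\mathcal S_j$ bounds the errors of a known classifier.

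*Accuracy.* With $h=m+1-j$, we claim that

$$(u,v)\in\mathcal R_j\ \Longrightarrow\ e^{h\delta}(u+h\tau,\ v+h\tau)\in\mathcal S_j.\tag{16}$$

This is clear for $h=0$. Assume it for $j+1$, take $(u,v)\in\mathcal R_j$, and set

$$(u',v')=e^{(h-1)\delta}\big(u+(h-1)\tau,\ v+(h-1)\tau\big),\qquad W(r)=\min_{(a,b)\in\mathcal S_j}(ra+b).$$

The same shift and scaling turn any pair $(f,g)$ feasible in (13) into one feasible in (15). So Theorem 6 gives $W(r)\le ru'+v'$ for $r\in\Gamma$.

For $\tau\le r\le1/\tau$, rounding $r$ up to the grid gives $W(r)\le e^\delta(ru'+v')$. For other $r>0$, we have $W(r)\le\min(r,1)\le\tau(r+1)$. The nonnegative point $(e^\delta u'+\tau,\,e^\delta v'+\tau)$ therefore satisfies every supporting inequality of $\mathcal S_j$, and so lies in $\mathcal S_j$. This proves (16).

By (10), $m\tau\le\eta\,\varepsilon_{\rm rand}/3$. Applying (16) to $(\varepsilon_{\rm rand},\varepsilon_{\rm rand})\in\mathcal R_1$ shows that the lowest diagonal point of $\mathcal S_1$ has coordinates at most $e^{\eta/3}(1+\eta/3)\varepsilon_{\rm rand}\le(1+\eta)\varepsilon_{\rm rand}$. We output its classifier. □

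## 4 Robustness to Estimation Errors

Suppose that the classifiers of Theorem 3 are built from nominal matrices $M_{x,j},M_{y,j}$. Suppose that the true conditional moment matrices are only known to be $\preceq c_jM_{x,j}$ and $\preceq c_jM_{y,j}$. Each conditioning step in the proof of (4) then becomes an inequality with factor $c_j$. So parts (a) and (b) hold with their bounds multiplied by $\prod_jc_j$.

This covers the uncertainty model of Lanckriet et al. (2002, Section 3.2). There the true covariance $\Sigma$ satisfies $\|\Sigma-\Sigma^0\|_F\le\rho$, and the true mean is within $\Sigma$-Mahalanobis distance $\nu$ of $\bar{\mathbf x}^0$. Take $(\bar{\mathbf x}^0,\Sigma^0+\rho I)$ as the nominal moments, and note that $\Sigma\preceq\Sigma^0+\rho I$. An affine function with nominal mean $\mu$ and nominal variance $\sigma^2$ has true second moment at most

$$(|\mu|+\nu\sigma)^2+\sigma^2\le(1+\nu+\nu^2)(\mu^2+\sigma^2).$$

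Thus $c_j=1+\nu+\nu^2$ is admissible.

If the means are exact and the conditional covariances range over all matrices below given bounds, then $c_j=1$. Theorem 3 then holds in full, since the lower bound uses the bounding covariances themselves.

## 5 Conclusions

Up to a factor of 2 that does not depend on the number of blocks, classification from means and covariances reduces to distinguishing two known finite distributions. The reduction gives explicit classifiers that extend the MPM. For repeated measurements, they replace its error of order $1/m$ by the optimal order $\gamma^m/\sqrt m$.

Two questions remain open. Theorems 6 and 7 concern blocks with prescribed conditional moments; if the blocks are known to be independent, we determine the randomized optimum only within the factor 2. Also, Theorem 6 characterizes the best deterministic error, but we give no efficient method for approaching it more closely than the factor 4.

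## A Proof of Expression (11)

Consider a hyperplane $\mathbf a^T\mathbf z=b$ that answers $x$ on its positive side. Let $\sigma_x,\sigma_y$ be the standard deviations of $\mathbf a^T\mathbf z$ in the two classes. By (1),

$$(\mathbf a^T\bar{\mathbf x}-b)+(b-\mathbf a^T\bar{\mathbf y})\le\kappa_*(\sigma_x+\sigma_y).$$

By symmetry we may assume that $\mathbf a^T\bar{\mathbf x}-b\le\kappa_*\sigma_x$.

Put $\sigma_j^2=\mathbf a_j^T\Sigma_{x,j}\mathbf a_j$ and $c=(1+\kappa_*)\sigma_x$. Let the $\xi_j$ be independent, equal to $-c$ with probability $\sigma_j^2/(\sigma_j^2+c^2)$ and to $\sigma_j^2/c$ otherwise. Then $\xi_j$ has mean 0 and variance $\sigma_j^2$. If $\sigma_j>0$, set

$$\mathbf z_j=\bar{\mathbf x}_j+\sigma_j^{-2}\Sigma_{x,j}\mathbf a_j\,\xi_j+\mathbf g_j,$$

where $\mathbf g_j$ is an independent centered Gaussian with covariance $\Sigma_{x,j}-\sigma_j^{-2}\Sigma_{x,j}\mathbf a_j\mathbf a_j^T\Sigma_{x,j}$. If $\sigma_j=0$, use any admissible law. The blocks have the prescribed moments, and $\mathbf a_j^T(\mathbf z_j-\bar{\mathbf x}_j)=\xi_j$.

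If some $\xi_j$ equals $-c$, then $\sum_j\xi_j\le-c+\sigma_x^2/c<-\kappa_*\sigma_x$, and the point is misclassified. This event has probability

$$1-\prod_j\Big(1+\frac{\sigma_j^2}{c^2}\Big)^{-1}\ge1-\Big(1+\frac{\sigma_x^2}{c^2}\Big)^{-1}=\frac1{1+(1+\kappa_*)^2}.$$

## B Proof of Expression (12)

Let $\sigma_{x,j},\sigma_{y,j}$ be the standard deviations of $\mathbf a_j^T\mathbf z_j$. For identical blocks,

$$\mathbf a^T(\bar{\mathbf x}-\bar{\mathbf y})\le\kappa_1\sum_j(\sigma_{x,j}+\sigma_{y,j})\le\sqrt m\,\kappa_1(\sigma_x+\sigma_y).$$

Equality holds when all $\mathbf a_j$ equal the same single-block optimizer. So $\kappa_*=\sqrt m\,\kappa_1$.

Use the same pair $p,q$ in every block. The coefficient vectors $\mathbf c_i$ of the $\ell_i$ satisfy $M_x\mathbf c_i=(p_i/q_i)M_y\mathbf c_i$ and $\sum_i\mathbf c_i=\mathbf e$. Hence

$$\mathbf e^TM_y(M_y^{-1}M_x)^s\,\mathbf e=\sum_ip_i^sq_i^{1-s}.$$

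This function is strictly convex and equals 1 at both endpoints. Its minimizer $s$ is therefore interior, and $\gamma<1$.

We finish with the classical tilting argument (Bahadur and Ranga Rao, 1960). Draw $i_1,\dots,i_m$ independently with probabilities $p_i^sq_i^{1-s}/\gamma$. Then $S=\log(p_I/q_I)$ is a sum of bounded, nondegenerate i.i.d. variables, whose mean is zero by the choice of $s$. Also

$$\sum_I\min(p_I,q_I)=\gamma^m\,\mathbf E\min\big(e^{(1-s)S},e^{-sS}\big).$$

By the Berry–Esseen theorem, the distribution function of $S$ is uniformly within $O(m^{-1/2})$ of the normal one with the same mean and variance. Every unit interval thus has probability $O(m^{-1/2})$. For a large enough constant $D$ and all large $m$, the interval $[-D,D]$ has probability at least $m^{-1/2}$. So the expectation above is $\Theta(m^{-1/2})$.

Since $\frac12\sum_I\min(p_I,q_I)\le\varepsilon_0\le\sum_I\min(p_I,q_I)$, expression (12) follows from (2).

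## C Proof of Expression (14)

We give the duality argument in a form that needs no measurability of $r_x$. Let $\mathcal C$ be the cone of finite sums $X=\sum_kw_k\tilde{\mathbf z}^{(k)}(\tilde{\mathbf z}^{(k)})^T$, with $w_k\ge0$ and $\mathbf z^{(k)}\in\mathbb R^{n_j}$. Let $\psi(X)$ be the supremum of $\sum_kw_kr_x(\mathbf z^{(k)})$ over all such representations of $X$. Then $\psi$ is concave and positively homogeneous, and $0\le\psi(X)\le\mathbf e^TX\mathbf e$.

Write $M=M_{x,j}$, so that $\psi(M)\le u$. By Section 2.1, $\mathcal C$ contains every positive definite matrix, so $M$ is an interior point. Hence $\psi$ has a supergradient $F$ at $M$:

$$\psi(X)\le\psi(M)+\mathbf{Tr}\,F(X-M)\qquad\text{for all }X\in\mathcal C.$$

Taking $X=0$ and $X=2M$ gives $\mathbf{Tr}(FM)=\psi(M)$. Taking $X=\tilde{\mathbf z}\tilde{\mathbf z}^T$ then gives $r_x(\mathbf z)\le\tilde{\mathbf z}^TF\tilde{\mathbf z}$. The polynomial $f(\mathbf z)=\tilde{\mathbf z}^TF\tilde{\mathbf z}+u-\psi(M)$ satisfies (14).
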